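\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\Bin}{Bin}

\title{Sharp Poisson approximation and Poincar\'e bounds under negative association: a cube-root correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract} Let $W$ be a sum of negatively associated Bernoulli random variables, with mean $\lambda$ and variance $(1-\epsilon)\lambda$. A monotone size-bias coupling shows that $W$ is within $\epsilon$ of the Poisson distribution of mean $\lambda$ in total variation, and that its Poincar\'e constant is at most $\lambda$. We determine how far these bounds can be improved when $\lambda$ is large and $\epsilon$ is bounded away from $0$ and $1$. They may be lowered to $\epsilon-c\lambda^{-1/3}$ and $\lambda(1-c\lambda^{-1/3})$ respectively. For each limiting value of $\epsilon$ in $(0,1)$, we construct one sequence of negatively associated sums which attains both new bounds, up to the value of $c$. The leading terms are therefore optimal. The improvement needs more than the monotone coupling, since it fails for negatively related summands. The same examples show that the relaxed bound of Daly and Johnson is asymptotically attained for every value of its relaxation parameter.

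\section{Introduction}

Negative dependence allows one to bound the error in Poisson approximation using only a mean and a variance. Let $W$ take values in $\mathbb{Z}^+=\{0,1,\ldots\}$, and write
$$
\lambda=\ep W>0\,,\qquad \epsilon=1-\frac{\Var(W)}{\lambda}\,.
$$
Let $W^*$ be size-biased, so that $\pr(W^*=k)=k\pr(W=k)/\lambda$, and consider the stochastic ordering
\begin{equation}\label{eq:ord}
W^*\leq_{st}W+1\,.
\end{equation}
Under this condition the total variation distance satisfies
\begin{equation}\label{eq:tv}
d_{TV}(\LL(W),\Po(\lambda))=\sup_{S\subseteq\mathbb{Z}^+}|\pr(W\in S)-\Pi_\lambda(S)|\leq(1-e^{-\lambda})\epsilon\,,
\end{equation}
where $\Pi_\lambda(S)$ is the $\Po(\lambda)$ probability of $S$. This is due to Barbour, Holst and Janson \cite[Corollary 2.C.2]{bhj} for sums of negatively related Bernoulli random variables, and to Daly, Lef\`evre and Utev \cite{dlu} in general. Daly and Johnson \cite[Theorem 1.1]{dj13} deduced from the same condition the Poincar\'e inequality
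\begin{equation}\label{eq:poin}
R_W=\sup_g\frac{\Var(g(W))}{\ep[\Delta g(W)^2]}\leq\lambda\,,
\end{equation}
where $\Delta g(k)=g(k+1)-g(k)$. In \cite{dj17} they extended both bounds to couplings which are monotone only with probability $p$, a notion taken from Cook, Goldstein and Johnson \cite{cgj}, and considered noisy models and negatively associated sums.

Following Joag-Dev and Proschan \cite{jp}, random variables $X_1,\ldots,X_N$ are negatively associated if any two non-decreasing functions of disjoint subfamilies have non-positive covariance. We call a sum of finitely many negatively associated Bernoulli random variables an \emph{NA sum}. Every NA sum satisfies \eqref{eq:ord}, and this is the only property of such sums used to obtain \eqref{eq:tv} and \eqref{eq:poin}; see \cite[Section 4]{dj17}. Negative association is a much stronger assumption, so one may hope for better bounds. For independent summands, for example, the distance in \eqref{eq:tv} is asymptotic to $\epsilon/\sqrt{2\pi e}\approx0.24\epsilon$ if $\lambda\to\infty$ and the success probabilities tend uniformly to zero \cite{dp}.

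We show that negative association does give an improvement, and we find its exact order. For NA sums with $\lambda$ large and $\epsilon$ bounded away from $0$ and $1$, we prove that
\begin{equation}\label{eq:main}
d_{TV}(\LL(W),\Po(\lambda))\leq\epsilon-c\lambda^{-1/3}\,,\qquad R_W\leq\lambda\left(1-c\lambda^{-1/3}\right)\,.
\end{equation}
For each $r\in(0,1)$ we construct NA sums, with $\lambda\to\infty$ and $\epsilon\to r$, which satisfy the reverse inequalities with a larger constant in place of $c$. Their mass functions are close to multiples of the Poisson mass function, except at tall peaks placed a distance $m$ apart. Informally, the peaks have Poisson probability of order $1/m$, while negative association forces \eqref{eq:ord} to hold with a total slack of order $m^2/\lambda$ between them. These two losses balance when $m$ is of order $\lambda^{1/3}$.

The closest earlier construction that we know is that of R\"ollin \cite{rol}. He perturbs the Poisson distribution at a single point to show that the Stein factor behind \eqref{eq:tv} is needed, with no dependence structure imposed. Markstr\"om \cite{mar} and Kahn and Neiman \cite{kn} showed that NA sums need not be log-concave. We are not aware of earlier NA sums which attain \eqref{eq:tv} or \eqref{eq:poin} asymptotically in the regime above, or of a general improvement of these bounds for NA sums.

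Section \ref{sec:na} describes what negative association adds to \eqref{eq:ord}. In Section \ref{sec:pois} we prove the Poisson bound (Theorem \ref{thm:upper}), construct the matching examples (Theorem \ref{thm:lower}), and apply both to a noise model of \cite{dj17}. Section \ref{sec:poin} treats the Poincar\'e constant. The proof that the examples have the required dependence is completed in Appendix \ref{sec:app}.

\section{Negative association and size biasing}\label{sec:na}

For bounded $W$, write $p_k=\pr(W=k)$, $F(k)=\pr(W\leq k)$, $\Fb=1-F$, and
\begin{equation}\label{eq:Gu}
G_k=\sum_{i>k}(i-\lambda)p_i=\sum_{i\leq k}(\lambda-i)p_i\geq0\,,\qquad u_k=p_k-\frac{G_k}{\lambda}\,.
\end{equation}
The ratio $G_k/p_k$ is the discrete Stein kernel, as used for Poisson approximation in \cite{pp,rol}. Since $u_k=\pr(W+1>k)-\pr(W^*>k)$, condition \eqref{eq:ord} says that $u_k\geq0$ for every $k$. Also $u_0=0$, $\sum_kG_k=\Var(W)$ and $\sum_ku_k=\epsilon$. We write $u(J)=\sum_{k\in J}u_k$.

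\subsection{Binomial splitting}

\begin{definition}
For $t\in(0,1)$, the \emph{$t$-splitting} of $W$ is the pair $(A,B)$, where $A\sim\Bin(W,t)$ given $W$, and $B=W-A$. It is \emph{negatively quadrant dependent} (NQD) if $\pr(A>a,B>b)\leq\pr(A>a)\pr(B>b)$ for all $a$ and $b$.
\end{definition}

The next lemma is elementary. Its second part uses the competing urns model \cite{dr} with a random number of balls. Last and Szekli \cite{ls} proved negative association in this model when the number of balls is ultra log-concave.

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item[(i)] Every splitting of an NA sum is NQD.
\item[(ii)] If $W\leq n$ and every splitting of $W$ is NQD, then $W$ is a limit in total variation of NA sums which are bounded by $n$ and have exchangeable summands.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put each index in a set $T$ with probability $t$, independently, and let $A=\sum_{i\in T}X_i$. Negative association gives $\pr(A>a,B>b|T)\leq\pr(A>a|T)\pr(B>b|T)$. The first factor increases with $T$ and the second decreases. Now take expectations and use Harris's inequality \cite{har}, which says that two such functions of independent variables have non-positive covariance.

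(ii) Throw $W$ balls independently and uniformly into $N$ urns, and let $X_i$ indicate that urn $i$ is occupied. Let $f$ and $g$ be non-decreasing functions of complementary sets of the $X_i$. The numbers $A$ and $B$ of balls in these two sets of urns form a splitting of $W$. Given $(A,B)$, the variables $f$ and $g$ are independent, and their means are non-decreasing functions of $A$ and of $B$ respectively. Hence $\Cov(f,g)\leq0$. Finally, $\pr(\sum_iX_i\neq W)\leq n^2/N$.
\end{proof}

\subsection{Slack in the stochastic ordering}

Fix $\epsilon_0\in(0,1/2]$. Our upper bounds assume that
\begin{equation}\label{eq:hyp}
W\text{ is an NA sum}\,,\qquad\epsilon_0\leq\epsilon\leq1-\epsilon_0\,,\qquad\lambda\geq\lambda_0\,,
\end{equation}
with $\lambda_0$ sufficiently large. Whenever \eqref{eq:hyp} is assumed, all constants, including $\lambda_0$, depend only on $\epsilon_0$. The positive constants $c$ and $C$ may change from line to line.

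Let $\xi=(W-\lambda)/\sqrt\lambda$. Negative association gives $\ep e^{\theta W}\leq\prod_i\ep e^{\theta X_i}\leq\exp\{\lambda(e^\theta-1)\}$ for all real $\theta$, so $\ep e^{2|\xi|}\leq C$. Since $\ep\xi^2\geq\epsilon_0$, H\"older's inequality gives $\ep\xi_+=\frac12\ep|\xi|\geq2c_0$ for some $c_0>0$. Define the central zone
$$
\CC=\{k:|k-\lambda|\leq c_0\sqrt\lambda\}\,.
$$
We have $G_k\geq\ep(W-\lambda)_+-|k-\lambda|$, and $G_k^2\leq\lambda F(k)\Fb(k)$ by the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{eq:central}
c_0\sqrt\lambda\leq G_k\leq\sqrt\lambda\quad\text{and}\quad F(k),\Fb(k)\geq c_0^2\qquad\text{for }k\in\CC\,.
\end{equation}

The ordering \eqref{eq:ord} allows all of $u$ to sit at one point. Negative association forces some of it to be spread across $\CC$.

\begin{lemma}\label{lem:spread}
Under \eqref{eq:hyp}, there is an integer $H=H(\epsilon_0)$ such that $u(J)>\lambda^{-1/2}$ for every set $J\subseteq\CC$ of $H\lceil\lambda^{1/3}\rceil$ consecutive integers.
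\end{lemma}
\begin{proof}
Let $j=\lceil\lambda^{1/3}\rceil$ and $\alpha=j/\sqrt\lambda$, so that $\alpha^3\sim\lambda^{-1/2}$. Suppose that $u(J)\leq\lambda^{-1/2}$, and put
$$
D_k=\sum_{i>k}(\epsilon p_i-u_i)\,.
$$
We claim that $|D_k|\leq C\alpha$ whenever $k\pm2j\in J$, with $C$ independent of $H$. The lemma follows from this. Indeed, if $k$ and $k'$ are the first and last such points, then \eqref{eq:central} and $p_i\geq G_i/\lambda$ give
$$
D_k-D_{k'}\geq\epsilon_0c_0(H-5)\alpha-\lambda^{-1/2}\,,
$$
which is a contradiction for large $H$.

To prove the claim, write $x=(k-\lambda)/\sqrt\lambda$ and $v=G_k/\sqrt\lambda$, both of which are $O(1)$. For $i\in J$ we have $p_i\leq2\lambda^{-1/2}$, so $G_{i-1}-G_i=(i-\lambda)p_i=O(1)$. For $|i-k|\leq2j$ it follows, in turn, that
\begin{align*}
p_i&=v/\sqrt\lambda+u_i+O(j/\lambda)\,,\\
(i-\lambda)p_i&=xv+O(\alpha+\sqrt\lambda\,u_i)\,,\\
G_i&=G_k-(i-k)xv+O(j\alpha)\,.
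\end{align*}
Summing $p_i=G_i/\lambda+u_i$, we obtain
\begin{equation}\label{eq:shift}
\Fb(k+h)=\Fb(k)-\frac{vh}{\sqrt\lambda}+\frac{xvh^2}{2\lambda}+O(\alpha^3)\,,\qquad|h|\leq2j\,.
\end{equation}

We compare this shift of $W$ with a tilt. Since $\ep[(W-\lambda)^2\II(W>k)]=(k+1-\lambda)G_k+\sum_{i>k}G_i$, we have
$$
\Cov(\xi,\II(W>k))=v\,,\qquad\Cov(\xi^2,\II(W>k))=xv+D_k+O(\alpha^3)\,.
$$
If a function $w$ of $W$ satisfies $\ep|w-e^{\pm\alpha\xi}|=O(\alpha^3)$, then $\ep w=1+O(\alpha^2)$, and expanding the exponential gives
\begin{equation}\label{eq:tilt}
\frac{\ep[w\II(W>k)]}{\ep w}=\Fb(k)\pm\alpha v+\frac{\alpha^2}{2}(xv+D_k)+O(\alpha^3)\,.
\end{equation}

First take $w=\prod_{i=0}^{j-1}\frac{W-i}{\lambda-i}$. When $|\xi|\leq1/\alpha$ we have $\log w=\alpha\xi+O(\alpha^4(1+\xi^2))$, and always $0\leq w\leq e^{2\alpha|\xi|}$. So \eqref{eq:tilt} holds with the plus sign. For a set $\Gamma$ of $j$ indices, write $X_\Gamma=\prod_{i\in\Gamma}X_i$. By negative association,
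$$
\ep[X_\Gamma\II(W>k)]=\ep\Big[X_\Gamma\II\Big(\sum_{i\notin\Gamma}X_i>k-j\Big)\Big]\leq\ep[X_\Gamma]\,\Fb(k-j)\,.
$$
As $w$ is proportional to $\sum_\Gamma X_\Gamma$, the left-hand side of \eqref{eq:tilt} is at most $\Fb(k-j)$. Comparison with \eqref{eq:shift} gives $D_k\leq C\alpha$.

Next take $w=e^{-\alpha\xi}$, and let $(A,B)$ be the $t$-splitting of $W$ with $1-t=e^{-j/\lambda}$. The left-hand side of \eqref{eq:tilt} is now $\pr(B>k|A=0)$, which is at least $\pr(B>k)$ by Lemma \ref{lem:split}(i). Generate the splitting from the first $W$ terms of an infinite sequence of independent marks, of types $A$ and $B$. Then $\pr(B>k)=\ep\Fb(k+M)$, where $M$ counts the $A$-marks before the $(k+1)$th $B$-mark. This negative binomial variable has mean $(k+1)(e^{j/\lambda}-1)=j+O(\alpha)$ and variance $O(j)$. By Chernoff's bound, $\ep[(1+M^2)\II(M>2j)]=O(e^{-cj})$. Hence \eqref{eq:shift} gives
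$$
\pr(B>k)=\Fb(k)-\alpha v+\frac{\alpha^2}{2}xv+O(\alpha^3)\,,
$$
and so $D_k\geq-C\alpha$.
\end{proof}

\section{Poisson approximation results}\label{sec:pois}

In this section $Z\sim\Po(\lambda)$ and $\pi_k=\pr(Z=k)$.

\subsection{An improved upper bound}

\begin{theorem}\label{thm:upper}
Under \eqref{eq:hyp}, there is $c=c(\epsilon_0)>0$ such that
$$
d_{TV}(\LL(W),\Po(\lambda))\leq\epsilon-c\lambda^{-1/3}\,.
$$
\end{theorem}
\begin{proof}
Choose $S$ so that the distance equals $\pr(W\in S)-\Pi_\lambda(S)$. The Stein--Chen equation $\lambda g(k+1)-kg(k)=\II(k\in S)-\Pi_\lambda(S)$ is solved by $g(0)=0$ and
$$
\lambda g(k+1)=\sum_{i\in S}\frac{\pi_i}{\pi_k}\left\{\II(i\leq k)-\pr(Z\leq k)\right\}\,.
$$
For $k\geq1$ this gives $\lambda\Delta g(k)=\II(k\in S)-\sum_{i\in S}Q_k(i)$, where
$$
Q_k(i)=\frac{\pi_i}{k\pi_k}\left\{\II(i\geq k)\,\ep(k-Z)_++\II(i<k)\,\ep(Z-k)_+\right\}\geq0\,.
$$
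As in \cite[Lemma 2.1]{dj17}, the distance is $\lambda\ep[g(W+1)-g(W^*)]=\lambda\sum_ku_k\Delta g(k)$. Therefore
\begin{equation}\label{eq:gap}
\epsilon-d_{TV}(\LL(W),\Po(\lambda))=u(S^c)+\sum_{i\in S}\sum_{k\geq1}u_kQ_k(i)\,.
\end{equation}
Since $u_k\leq p_k$, Chebyshev's inequality shows that the points with $|k-\lambda|\leq\sqrt{2\lambda/\epsilon_0}$ carry $u$-mass at least $\epsilon_0/2$. For these $k$ and for $i\in\CC$, the local and central limit theorems for $Z$ give $Q_k(i)\geq c\lambda^{-1/2}$. So \eqref{eq:gap} is at least $u(S^c)+c\lambda^{-1/2}|S\cap\CC|$.

The zone $\CC$ contains at least $c\lambda^{1/6}$ disjoint intervals of the length used in Lemma \ref{lem:spread}. Each of them either meets $S$ or lies in $S^c$. In both cases it contributes at least $c\lambda^{-1/2}$.
\end{proof}

\begin{example}\label{eg:nr}
Theorem \ref{thm:upper} fails for negatively related summands, that is, when we assume only that conditioning on $X_i=1$ makes the other summands stochastically smaller. Let $\lambda$ be an integer and $N=\lambda^2$. With probability $r\in(0,1)$, let $X_1,\ldots,X_N$ indicate a uniformly chosen subset of size $\lambda$. Otherwise let them be independent with mean $1/\lambda$. Both components are negatively related, and conditioning on $X_i=1$ leaves the mixture weights unchanged. The mixture is thus negatively related, and satisfies \eqref{eq:ord}. Here $\epsilon=r+O(1/\lambda)$ and $\pr(W=\lambda)\geq r$, so the distance from $\Po(\lambda)$ is at least $\epsilon-O(\lambda^{-1/2})$.
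\end{example}

\subsection{A matching lower bound}\label{sec:constr}

\begin{theorem}\label{thm:lower}
Let $r\in(0,1)$. For all large $n$ there is an NA sum $W_n$, with exchangeable summands, whose parameters satisfy $\lambda_n=nr+o(1)$ and $\epsilon_n=r+O(n^{-1/3})$, and for which
$$
d_{TV}(\LL(W_n),\Po(\lambda_n))\geq\epsilon_n-C\lambda_n^{-1/3}\,.
$$
The constants depend only on $r$.
\end{theorem}

We begin with the construction. Here and in Appendix \ref{sec:app}, $r$ is fixed, $n\to\infty$ and $\lambda=nr$. Let $(q_k)$ be the $\Bin(n,r)$ mass function. Its quantities \eqref{eq:Gu} are
\begin{equation}\label{eq:bin}
G^q_k=r(n-k)q_k\,,\qquad u^q_k=kq_k/n\,.
\end{equation}
Let $m=\lceil n^{1/3}\rceil$ and $L=m\lceil n^{0.51}/m\rceil$. Divide the integer interval $V=(\lfloor\lambda\rfloor-L,\lfloor\lambda\rfloor+L]$ into \emph{blocks} of $m$ consecutive integers. The binomial mass outside $V$ is $O(e^{-cn^{0.02}})$. Since $mL=o(n)$, both $q_k$ and $\pi_k$ vary by a factor $1+o(1)$ across each block. For an endpoint $l$ of a block, set $\gamma_l=(1-l/n)q_l/\pi_l$. Then
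$$
G^q_l=\lambda\gamma_l\pi_l\,,\qquad\gamma_l\pi_k=(1-r+o(1))q_k\quad\text{for }|k-l|\leq m\,.
$$

Fix a block $I=(l,l']$. For $y\in I$, let $\sigma^y_k=\gamma_l\pi_k$ if $k\leq y$ and $\sigma^y_k=\gamma_{l'}\pi_k$ if $k>y$. Let $\bar y$ be the centre of mass of the positive weights $q_k-\sigma^y_k=(r+o(1))q_k$, $k\in I$. As $y$ runs through $I$, the difference $\bar y-y$ passes from positive to negative in steps of $-1+o(1)$. We may therefore fix $y$ with $|\bar y-y|\leq2/3$, and then $y=l+m/2+o(m)$.

Choose $y'=y\pm1$ so that $\bar y$ lies between $y$ and $y'$, and call $\{y,y'\}$ the \emph{peak} of $I$. Let $(\tau_k)$ be the non-negative measure on the peak with centre of mass $\bar y$ and total mass
$$
\sum_{k\in I}(q_k-\sigma_k^y)=(r+o(1))mq_y\,.
$$
At least a third of this mass is at $y$. Put $\tilde q_k=\sigma^y_k+\tau_k$ on $I$. Do this in every block, and put $\tilde q_k=q_k$ outside $V$.

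Each block has kept its mass and its first moment. So $(\tilde q_k)$ is a mass function with mean $\lambda$, and its quantities \eqref{eq:Gu} satisfy $\tilde G=G^q$ at the endpoints of the blocks. It follows that
$$
\tilde G_s=G^q_s+O(mL)q_s=(1-r+o(1))\lambda q_s\,,\qquad s\in V\,.
$$
Within $I$, the identity $(k-\lambda)\pi_k=\lambda(\pi_{k-1}-\pi_k)$ gives $\tilde G_s=\lambda\gamma_{l'}\pi_s$ for $s>y$, and $\tilde G_{s-1}=s\gamma_l\pi_s$ for $s<y$. Since $\lambda\tilde u_s=\lambda\tilde q_s-\tilde G_s=s\tilde q_s-\tilde G_{s-1}$, we find
$$
\tilde u_s=\tau_s\quad(s>y)\,,\qquad\tilde u_s=s\tau_s/\lambda\quad(s<y)\,,\qquad\tilde u_y=\tau_y+o(q_y)\,.
$$
Thus, on $V$, the function $\tilde u$ is non-negative and vanishes off the peaks.

Finally we restore a little slack, by setting
$$
p_k=\eta q_k+(1-\eta)\tilde q_k\,,\qquad0\leq\eta\leq n^{-1/4}\,.
$$
Let $G$ and $u$ be given by \eqref{eq:Gu} for this mass function, and write $e_k=p_k-q_k$. By linearity we have the following properties, uniformly in $\eta$.
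\begin{enumerate}
\item[(P1)] On each block, $\sum e_k=\sum ke_k=0$ and $\sum|e_k|\leq2\sum q_k$. Outside $V$, $e_k=0$.
\item[(P2)] For $s\in V$, $G_s=(1-r+o(1))\lambda q_s$ and $u_s\geq\eta rq_s/2$. In particular, $p_s\geq cq_s$.
\item[(P3)] The sum of $u_s/q_s$ over each peak is $(r+o(1))m$. Elsewhere in $V$, $u_s\leq\eta q_s$.
\end{enumerate}

\begin{lemma}\label{lem:nqd}
There is $C_*=C_*(r)$ with the following property. If $\eta=C_*n^{-1/3}$, $n$ is large, and $W$ has the distribution $(p_k)$ conditioned on $V$, then every splitting of $W$ is NQD.
\end{lemma}

We prove this lemma in Appendix \ref{sec:app}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\eta$ as in Lemma \ref{lem:nqd}, and let $S_n$ be the union of the peaks. By (P1), on a block $(l,l']$ we have $\sum k^2e_k=\sum(k-l)^2e_k=O(m^2)\sum q_k$. So $(p_k)$ has variance $(1-r)\lambda+O(m^2)$, and $\sum_ku_k=r+O(n^{-1/3})$. Since $u_k\leq p_k$ for all $k$, (P3) gives
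$$
\sum_{k\in S_n}p_k\geq u(S_n)\geq r-O(n^{-1/3})\,.
$$
On the other hand, $\Pi_\lambda(S_n)\leq(2+o(1))/m$.

By Lemmas \ref{lem:nqd} and \ref{lem:split}(ii), there is an NA sum $W_n\leq n$ with exchangeable summands whose law is within $n^{-4}$ of $(p_k)$ in total variation. It has $\lambda_n=\lambda+O(n^{-3})$ and $\epsilon_n=r+O(n^{-1/3})$, and
\begin{equation}\label{eq:peaks}
\pr(W_n\in S_n)\geq\epsilon_n-O(n^{-1/3})\,,\qquad\Pi_{\lambda_n}(S_n)=O(n^{-1/3})\,.
\end{equation}
Subtracting gives the result.
\end{proof}

\subsection{A model with noise}

Let $W$ be an NA sum and let $Y=I_pW$, where $I_p$ is an independent Bernoulli variable with mean $p\in(0,1]$. This is the `catastrophe' form of noise used in \cite[Section 3.1]{dj17}. Since $Y^*$ has the law of $W^*$, there is a coupling with $\pr(Y^*\leq Y+1|Y^*\geq x)\geq p$ for all $x$. Under that condition, Theorem 2.2(i) of \cite{dj17}, applied with $\lambda=\ep Y/p$, states that
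\begin{equation}\label{eq:relaxed}
d_{TV}(\LL(Y),\Po(\lambda))\leq(1-e^{-\lambda})(1+\ep Y-p\ep Y^*)=(1-e^{-\lambda})(1-p+p\epsilon)\,.
\end{equation}
Example 2.4 of \cite{dj17} gives equality when $W$ is Poisson, so that $\epsilon=0$. We can now see that the term $p\epsilon$ is also asymptotically sharp.

\begin{corollary}
Let $p\in(0,1]$. Under \eqref{eq:hyp},
$$
d_{TV}(\LL(I_pW),\Po(\lambda))\leq1-p+p\epsilon-pc\lambda^{-1/3}\,.
$$
The NA sums of Theorem \ref{thm:lower} satisfy
$$
d_{TV}(\LL(I_pW_n),\Po(\lambda_n))\geq1-p+p\epsilon_n-C\lambda_n^{-1/3}\,.
$$
\end{corollary}
\begin{proof}
The first bound follows from Theorem \ref{thm:upper} by convexity. For the second, use \eqref{eq:peaks} and the set $S_n\cup\{0\}$.
\end{proof}

\begin{remark}
We have kept to Bernoulli summands. For general integer-valued summands, Corollary 4.2 in the version of \cite{dj17} cited here gives the bound $(1-e^{-\mu})\{1+\mu+(1-2p)\ep Y^2/\mu\}$ for their sum $Y$, where $\mu=\ep Y$ and $p=\mu^{-1}\sum_i\pr(X_i=1)$. This needs a further assumption. For a single summand, equal to $h^2$ with probability $h^{-3}$ and to $1$ otherwise, the bound is negative when $h$ is large. None of our results uses that corollary.
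\end{remark}

\section{A sharp Poincar\'e inequality}\label{sec:poin}

Lemma \ref{lem:spread} and the same examples also determine the possible improvement in \eqref{eq:poin}.

\begin{theorem}\label{thm:poin}
\begin{enumerate}
\item[(i)] Under \eqref{eq:hyp}, $R_W\leq\lambda(1-c\lambda^{-1/3})$ for some $c=c(\epsilon_0)>0$.
\item[(ii)] The NA sums of Theorem \ref{thm:lower} satisfy $R_{W_n}\geq\lambda_n(1-C\lambda_n^{-1/3})$ for some $C=C(r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We use the Schur test, which here amounts to a weighted form of the Cauchy--Schwarz argument of \cite{kla,dj13}. For $k,i\geq0$ let
$$
K(k,i)=\Cov(\II(W>k),\II(W>i))=F(k\wedge i)\Fb(k\vee i)\,,
$$
and write $(Kf)_k=\sum_iK(k,i)f_i$, so that $(K1)_k=G_k$. For any positive sequence $f$,
\begin{equation}\label{eq:schur}
\Var(g(W))=\sum_{k,i}K(k,i)\Delta g(k)\Delta g(i)\leq\sum_k\Delta g(k)^2\,\frac{(Kf)_k}{f_k}\,.
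\end{equation}
Let $(T_k,\phi_k)=(\Fb(k),k+1-\lambda)$ for $k\geq\lambda$, and $(T_k,\phi_k)=(F(k),\lambda-k)$ for $k<\lambda$. Let $\psi_k=u_k/p_k\in[0,1)$ on $\CC$ and $\psi_k=0$ elsewhere. We take $f=1-\psi+\delta\phi$, with $\delta>0$ chosen below. Then
\begin{equation}\label{eq:pf}
\lambda p_kf_k\geq G_k(1+\delta\phi_k)\,.
\end{equation}

For $i\in\CC$, \eqref{eq:central} gives $K(k,i)\geq c_0^4T_k$ and $\psi_i\geq\frac12\min\{1,\sqrt\lambda\,u_i\}$. So $\psi$ sums to at least $1/2$ on each interval of Lemma \ref{lem:spread}, and for some $c_1>0$,
\begin{equation}\label{eq:psi}
(K\psi)_k\geq3c_1\lambda^{1/6}T_k\,.
\end{equation}

Next we show that
\begin{equation}\label{eq:phi}
(K\phi)_k\leq2\lambda T_k+G_k(\phi_k/2+1)\,.
\end{equation}
We have $K(k,i)\leq\min\{T_k,T_i\}$ and $\phi_iT_i\leq G_i\leq\lambda p_i$. Suppose that $k\geq\lambda$. The terms with $i>k$ contribute at most $\lambda T_k$. So do those with $i<\lambda$, for which $K(k,i)=T_kT_i$. The remaining terms contribute at most $T_k\phi_k(\phi_k/2+1)\leq G_k(\phi_k/2+1)$. The case $k<\lambda$ is symmetric, and \eqref{eq:phi} follows.

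Apply $K$ to the inequality $1\leq\II(\phi_i\leq2\sqrt\lambda)+\phi_i/(2\sqrt\lambda)$. If $\phi_k\leq\sqrt\lambda$, then \eqref{eq:phi} gives $G_k\leq6\sqrt\lambda\,T_k+G_k/2$, so that $G_k\leq12\sqrt\lambda\,T_k$.

Now let $\delta=c_1\lambda^{-5/6}$. By \eqref{eq:psi} and \eqref{eq:phi},
\begin{align*}
G_k(1+\delta\phi_k)-(Kf)_k&\geq\delta\left\{G_k(\phi_k/2-1)+\lambda T_k\right\}\\
&\geq c\delta G_k(\phi_k+\sqrt\lambda)\geq c\lambda^{-1/3}G_k(1+\delta\phi_k)\,,
\end{align*}
where the middle inequality is checked separately for $\phi_k>\sqrt\lambda$ and $\phi_k\leq\sqrt\lambda$. With \eqref{eq:pf}, this gives $(Kf)_k\leq\lambda(1-c\lambda^{-1/3})p_kf_k$. Substitute this into \eqref{eq:schur}.

(ii) Let $h(k)=|S_n\cap[0,k)|$ and $g(k)=k-h(k)$. By \eqref{eq:peaks},
$$
\ep[\Delta g(W_n)^2]=\pr(W_n\notin S_n)\leq1-\epsilon_n+O(n^{-1/3})\,.
$$
Since $|h(k)-h(k')|\leq2|k-k'|/m+4$, the standard deviation of $h(W_n)$ is $O(n^{1/6})$. Hence $\Var(g(W_n))\geq(1-\epsilon_n)\lambda_n(1-O(n^{-1/3}))$, and the ratio has the required size.
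\end{proof}

\begin{remark}
Part (i) also fails for negatively related summands: in Example \ref{eg:nr}, the function $g(k)=k-\II(k>\lambda)$ gives $R_W\geq\lambda-O(\sqrt\lambda)$. Part (ii), with $r$ close to $1$, shows that $R_W/\Var(W)$ can be arbitrarily large for NA sums of arbitrarily large variance.
\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:nqd}}\label{sec:app}

Let $(A,B)$ be the $t$-splitting of $W$. By symmetry we may assume that $t\leq1/2$. Fix integers $b\geq1$ and $0\leq a_0<\max V$. We must show that $\Cov(\II(A>a_0),\II(B\geq b))\leq0$. All estimates below are uniform in $t$, $b$, $a_0$ and $\eta\leq n^{-1/4}$. Sums over $k$ are restricted to $V$.

For $0\leq a<\max V$, put
$$
y_a=\pr(B\geq b|A=a)-\pr(B\geq b|A=a+1)\,,\qquad\kappa(a)=\pr(A\leq a\wedge a_0)\pr(A>a\vee a_0)\,.
$$
The covariance equals $-\sum_ay_a\kappa(a)$, so our aim is to prove that
\begin{equation}\label{eq:aim}
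\sum_ay_a\kappa(a)\geq0\,.
\end{equation}
Some of the $y_a$ may be negative. We will show that they are outweighed by the terms in which $a+b$ belongs to a peak.

For a given $a$, write
$$
s=a+b\,,\qquad w_k=\binom kat^a(1-t)^{k-a}\,,\qquad z_k=q_kw_k\,,\qquad Z_a=\sum_kp_kw_k\,.
$$
Let $\pr_a$, $\ep_a$ and $\Cov_a$ refer to conditioning on $A=a$, so that $\pr_a(W=k)=p_kw_k/Z_a$. Put $\mu_a=\ep_aW-a$ and
\begin{equation}\label{eq:Ghat}
\widehat G=Z_a\Cov_a(W,\II(W>s))=\sum_{k>s}(k-\ep_aW)p_kw_k=\sum_{k\leq s}(\ep_aW-k)p_kw_k\,.
\end{equation}
Since $\pr_{a+1}(W=k)=(k-a)\pr_a(W=k)/\mu_a$, we have $y_a=0$ if $s\notin V$, and otherwise
\begin{equation}\label{eq:y}
Z_a\mu_ay_a=\mu_ap_sw_s-\widehat G\,.
\end{equation}
In Steps 1--3 we assume that $s\in V$.

\medskip\noindent\emph{Step 1: if $|a-t\lambda|\geq n^{0.55}$, then $y_a\geq0$.}
For $k\in V$ with $k\geq a$,
\begin{equation}\label{eq:zratio}
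\frac{z_{k+1}}{z_k}=\frac{r(n-k)(1-t)}{(1-r)(k+1-a)}=\frac{(1-t)\lambda+O(L)}{k+1-a}\,.
\end{equation}
By (P1), $p_k/q_k$ sums to $O(m)$ over any $m$ consecutive points of $V$.

If $a\leq t\lambda-n^{0.55}$, the ratio \eqref{eq:zratio} is at most $1-cn^{-0.45}$. Summing in groups of $m$ gives $\sum_{k>s}p_kw_k\leq Cn^{0.45}z_s$. So $\widehat G\leq CLn^{0.45}z_s=o(n)z_s$, whereas $\mu_ap_sw_s\geq cnz_s$.

If $a\geq t\lambda+n^{0.55}$, the reciprocal of \eqref{eq:zratio} is at most $1-cn^{-0.45}$, and $z_{s-1}\leq C(s-a)z_s/n$. In the same way,
$$
\sum_{k<s}(\ep_aW-k)p_kw_k\leq CLn^{0.45}z_{s-1}\leq(s-a)p_sw_s\,.
$$
Adding the term $k=s$ gives $\widehat G\leq\mu_ap_sw_s$.

\medskip\noindent\emph{Step 2: a bound on $\widehat G$ when $|a-t\lambda|\leq2n^{0.55}$.}
Let $\theta=(|a-t\lambda|+tL)/n=O(n^{-0.45})$. On $V$,
$$
\rho_k=\frac{w_{k+1}}{w_k}-1=\frac{a-t(k+1)}{k+1-a}=O(\theta)\,,\qquad\Delta\rho_k=O(a/n^2)=O(\theta/L)\,.
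$$
Hence $\Delta w_k=O(\theta)w_k$ and $\Delta^2w_k=O(\theta^2+\theta/L)w_k$. In particular, $w$ varies by a factor $1+o(1)$ across a block. So $\sum p_kw_k=(1+o(1))\sum z_k$ on each block.

On its full range, $(z_k)$ is proportional to the mass function of $a+\Bin(n-a,r_t)$, where $r_t=r(1-t)/(1-rt)$. Let $\nu$ be the mean of this distribution conditioned on $V$. Then
\begin{equation}\label{eq:trunc}
\sum_{k>s}(k-\nu)z_k=\sum_{k\leq s}(\nu-k)z_k\leq r_t(n-s)z_s\,.
\end{equation}
Indeed, without the conditioning there is equality, by \eqref{eq:bin}. Removing the points above $V$ lowers the mean, and so lowers the second sum. Then removing the points below $V$ raises the mean, and so lowers the first sum.

Now let $\varphi_k=(k-\nu)w_k$. By \eqref{eq:Ghat},
$$
\widehat G=\pr_a(W\leq s)\sum_{k>s}\varphi_kp_k-\pr_a(W>s)\sum_{k\leq s}\varphi_kp_k\,.
$$
Substitute $p_k=q_k+e_k$. The contribution of $(q_k)$ is bounded by \eqref{eq:trunc}.

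In the block $I$ containing $s$, (P1) gives
$$
\sum_{k\in I,\,k>s}(k-\lambda)e_k=-\sum_{k\in I,\,k\leq s}(k-\lambda)e_k=G_s-G_s^q\,.
$$
There $\varphi_k=(k-\lambda)w_s+O(|\nu-\lambda|+mL\theta)w_s$. So the contribution of $(e_k)$ from $I$ is
$$
w_s(G_s-G^q_s)+O(m|\nu-\lambda|+m^2L\theta)z_s\,.
$$

On any other block, $(e_k)$ annihilates linear functions, and $\Delta^2\varphi_k=O(\theta+L\theta^2)w_k$. So there $\sum\varphi_ke_k=O(m^2(\theta+L\theta^2))\sum z_k$. Together these blocks contribute
$$
O\left(m^2(\theta+L\theta^2)\right)\frac{\left(\sum_{k\leq s}z_k\right)\left(\sum_{k>s}z_k\right)}{\sum_kz_k}=O\left(m^2(L\theta+L^2\theta^2)\right)z_s\,.
$$
Here we used that $(z_k)$ is unimodal, so that one of the two sums in the numerator is at most $2Lz_s$. Collecting terms and using \eqref{eq:bin},
\begin{equation}\label{eq:est}
\widehat G\leq w_s\left\{G_s-(r-r_t)(n-s)q_s+Eq_s\right\}\,,\qquad E=C\left(m|\nu-\lambda|+m^2L\theta+m^2L^2\theta^2\right)\,.
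\end{equation}

\medskip\noindent\emph{Step 3: consequences for $y_a$ when $|a-t\lambda|\leq2n^{0.55}$.}
Let $\omega_a=z_s/Z_a$. By \eqref{eq:y}, \eqref{eq:est} and $p_s=u_s+G_s/\lambda$,
\begin{equation}\label{eq:ybound}
y_a\geq\omega_a\left(\frac{u_s}{q_s}-\beta_a\right)\,,\qquad\beta_a=\frac1{\mu_a}\left\{\left(1-\frac{\mu_a}\lambda\right)\frac{G_s}{q_s}-(r-r_t)(n-s)+E\right\}\,.
\end{equation}
We have $\mu_a=(1-t)\lambda+O(n^{0.55})$. Four facts will be needed.
\begin{enumerate}
\item[(a)] Since $|\nu-\lambda|\leq L$ and $L\theta=O(n^{0.06})$, we have $E=o(n)$. Also $r-r_t=rt(1-r)/(1-rt)$. So (P2) gives
$$
\beta_a=\frac{rt(1-r)}{1-rt}+o(1)\leq\frac{r(1-r)}{2-r}+o(1)\,.
$$
\item[(b)] Suppose that $t\leq C_0n^{-1/3}$ and $|a-t\lambda|\leq C_0m$ for a constant $C_0$. Then $\theta=O(m/n)$, so $L\theta\to0$ and $w_k/w_{\lfloor\lambda\rfloor}=1+O(\theta|k-\lfloor\lambda\rfloor|)$ on $V$. The distribution $(q_k)$ conditioned on $V$ has mean $\lambda+o(1)$ and variance $O(n)$, so $\nu-\lambda=O(1+n\theta)=O(m)$. Thus $E=O(m^2)$. Since also $1-\mu_a/\lambda=O(n^{-1/3})$, we obtain $\beta_a\leq C_1n^{-1/3}$, with $C_1$ depending only on $r$ and $C_0$. By (P2), $y_a\geq0$ provided that $C_*\geq2C_1/r$.
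\item[(c)] If $s$ lies in the first or last block, then $y_a\geq0$. Indeed, one of the two sums in \eqref{eq:Ghat} is then confined to that block, so $\widehat G=O(mL)z_s=o(n)z_s$.
\item[(d)] If $s+1\in V$, then
$$
\frac{\omega_{a+1}}{\omega_a}=\frac{q_{s+1}}{q_s}\cdot\frac{(s+1)(1-t)}{\mu_a}=1+O(n^{-0.45})\,.
$$
So $\omega_a$ varies by a factor $1+o(1)$ over $O(m)$ steps.
\end{enumerate}

\medskip\noindent\emph{Step 4: proof of \eqref{eq:aim}.}
Translate the peaks by $-b$, so that they become sets of values of $a$. Consecutive peaks are $(1+o(1))m$ apart. Let $\NN=\{a:y_a<0\}$. By Step 1 and (c), each $a\in\NN$ satisfies $|a-t\lambda|<n^{0.55}$ and lies strictly between the first and last peaks.

We will assign each $a\in\NN$ to a peak $P\subseteq\mathbb{Z}^+$ within distance $4m$ of it. Step 3 then applies on $P$. Write $\kappa_P$ and $\omega_P$ for the minima of $\kappa$ and $\omega$ on $P$. By \eqref{eq:ybound}, (P3), (a) and (d),
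\begin{equation}\label{eq:budget}
\sum_{i\in P}(y_i)_+\kappa(i)\geq(r-o(1))m\,\omega_P\kappa_P\,,\qquad|y_a|\leq\left(\frac{r(1-r)}{2-r}+o(1)\right)\omega_P\,.
\end{equation}

If the closed interval between $a$ and $a_0$ contains a whole peak, assign $a$ to the nearest such peak $P$. The function $\kappa$ increases up to $a_0$ and decreases afterwards, so $\kappa(a)\leq\kappa_P$. Each peak receives points in this way from one side only, and so receives at most $(1+o(1))m$ of them.

Let $U$ be the set of integers $a$ for which there is no such peak. It is an interval which contains $a_0$ and contains no whole peak. Suppose that $U$ meets $\NN$. Then $|U|\leq(1+o(1))m$, and each of $[a_0-2m,a_0]$ and $[a_0,a_0+2m]$ contains a peak. We claim that
\begin{equation}\label{eq:flat}
\pr(|A-a_0|\leq2m)\leq r/4\,.
\end{equation}
Suppose not. Since $A$ is a mixture of $\Bin(k,t)$ variables with $k\in V$, its point probabilities are at most $C/\sqrt{tn}$. So $tn\leq Cm^2$. Then $\ep(A-t\lambda)^2\leq tn+t^2L^2\leq Cm^2$, and Chebyshev's inequality gives $|a_0-t\lambda|\leq Cm$. Thus the conditions of (b) hold throughout $U$, with a constant $C_0$ depending only on $r$. We define $C_*=2C_1/r$ for this $C_0$. Then (b) shows that $U$ does not meet $\NN$, and this contradiction proves \eqref{eq:flat}.

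One of $\pr(A\leq a_0)$ and $\pr(A>a_0)$ is at least $1/2$. By \eqref{eq:flat}, the formula for $\kappa$ is then at least $(1-r/2)\kappa(a_0)>0$ throughout $[a_0-2m,a_0]$ or throughout $[a_0,a_0+2m]$, respectively. In particular, that interval contains no negative integer. Assign all of $U\cap\NN$ to a peak $P$ in it. This peak receives at most $(1+o(1))m$ further points, each with $\kappa(a)\leq2\kappa_P/(2-r)$.

For any peak $P$, the sum of $|y_a|\kappa(a)$ over the points assigned to it is therefore at most
$$
\left\{\frac{r(1-r)}{2-r}\left(1+\frac2{2-r}\right)+o(1)\right\}m\,\omega_P\kappa_P=\left\{r-\frac{r^2}{(2-r)^2}+o(1)\right\}m\,\omega_P\kappa_P\,.
$$
For large $n$ this is less than the positive contribution of $P$ in \eqref{eq:budget}. Summing over the peaks proves \eqref{eq:aim}. \qed

\begin{thebibliography}{99}

\bibitem{bhj} A.~D. Barbour, L. Holst and S. Janson (1992). \emph{Poisson Approximation}. Oxford University Press.

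\bibitem{cgj} N. Cook, L. Goldstein and T. Johnson (2018). Size biased couplings and the spectral gap for random regular graphs. \emph{Ann. Probab.} {\bf 46}, 72--125.

\bibitem{dj13} F. Daly and O. Johnson (2013). Bounds on the Poincar\'e constant under negative dependence. \emph{Statist. Probab. Lett.} {\bf 83}, 511--518.

\bibitem{dj17} F. Daly and O. Johnson (2017). Relaxation of monotone coupling conditions: Poisson approximation and beyond. arXiv:1706.04064, version of June 2017.

\bibitem{dlu} F. Daly, C. Lef\`evre and S. Utev (2012). Stein's method and stochastic orderings. \emph{Adv. Appl. Probab.} {\bf 44}, 343--372.

\bibitem{dp} P. Deheuvels and D. Pfeifer (1986). A semigroup approach to Poisson approximation. \emph{Ann. Probab.} {\bf 14}, 663--676.

\bibitem{dr} D. Dubhashi and D. Ranjan (1998). Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} {\bf 13}, 99--124.

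\bibitem{har} T.~E. Harris (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} {\bf 56}, 13--20.

\bibitem{jp} K. Joag-Dev and F. Proschan (1983). Negative association of random variables, with applications. \emph{Ann. Statist.} {\bf 11}, 286--295.

\bibitem{kn} J. Kahn and M. Neiman (2010). Negative correlation and log-concavity. \emph{Random Structures Algorithms} {\bf 37}, 367--388.

\bibitem{kla} C.~A.~J. Klaassen (1985). On an inequality of Chernoff. \emph{Ann. Probab.} {\bf 13}, 966--974.

\bibitem{ls} G. Last and R. Szekli (2019). On negative association of some finite point processes on general state spaces. \emph{J. Appl. Probab.} {\bf 56}, 139--152.

\bibitem{mar} K. Markstr\"om (2007). Negative association does not imply log-concavity of the rank sequence. \emph{J. Appl. Probab.} {\bf 44}, 1119--1121.

\bibitem{pp} N. Papadatos and V. Papathanasiou (2002). Poisson approximation for a sum of dependent indicators: an alternative approach. \emph{Adv. Appl. Probab.} {\bf 34}, 609--625.

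\bibitem{rol} A. R\"ollin (2012). On the optimality of Stein factors. In \emph{Probability Approximations and Beyond}, Lecture Notes in Statistics {\bf 205}, Springer, 61--72. arXiv:0706.0879.

\end{thebibliography}

\end{document}
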